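# The price of unknown censoring when testing interactions in large factorial survival designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how many subjects are needed to test for an interaction between hazards when censoring depends on the cell in an unknown way. The kernel log-rank statistic of Ditzhaus, Fernández and Rivera relies on a full-rank condition, and it vanishes unless the sample size $n$ reaches the dimension $d$ of the null model. We show how far this requirement can be lowered. Consider the hypothesis of no three-way interaction in an $a\times a\times a$ design with uniform allocation, where $d\asymp a^2$, and let the event and censoring hazards be bounded by $\delta\le1$ on the unit time interval. For every $j\ge2$ and $a^{2-1/(2j-2)}\ll n\ll a^{2-1/(2j)}$, the smallest root-mean-square interaction that can be detected uniformly is $\delta^j$, up to factors depending only on $j$. The critical sample sizes are therefore $a^{3/2},a^{7/4},a^{11/6},\ldots$, and all fixed effect sizes become detectable if and only if $n\ge d^{1-o(1)}$. If the censoring is known, or has no three-way interaction itself, then $O(a^{3/2})$ subjects suffice for each fixed effect size. The lower bound holds for all tests and is proved by a construction based on Ising chains.

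## 1 Introduction

Factorial designs allow several treatments and patient characteristics to be studied in one experiment. In Survival Analysis their use is complicated by censoring and by non-proportional hazards, such as those produced by delayed treatment effects. Nonparametric methods for this setting were developed by Akritas and Brunner (1997), Dobler and Pauly (2018), and Ditzhaus, Janssen and Pauly (2020). Ditzhaus, Fernández and Rivera (2022) introduced a kernel log-rank test for an arbitrary linear contrast of cumulative hazards, allowing each cell its own unknown censoring distribution.

The asymptotic theory of these methods keeps the number $k$ of cells fixed. However, $k$ grows quickly with the number of levels, and then many cells have nobody at risk. The kernel log-rank statistic first fits the null model by least squares, and it discards all times at which the design matrix lacks full rank. Its authors notice the resulting loss in their lung cancer example and leave a remedy for future work. In particular, the statistic is zero whenever $n$ is smaller than the dimension $d$ of the null model. By comparison, the classical problem of testing uniformity on $k$ cells needs only about $\sqrt k$ observations (Paninski, 2008). For the three-way interaction of three factors with $a$ levels, $\sqrt k=a^{3/2}$ and $d\asymp a^2$. This raises two questions: (1) **is there an obstruction shared by all tests**, and (2) **what can be detected with fewer than $d$ subjects**?

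The closest work we know is that of Kong and Valiant (2018) on estimating the unexplained variance in a $d$-dimensional linear regression. For accuracy $\varepsilon$ and an unknown, well-conditioned covariance matrix, they obtain a sample size of order $d^{1-1/\log(1/\varepsilon)}$. Their matching lower bound uses Gaussian covariates with a suitably chosen covariance. In a factorial experiment the covariates are indicators and their distribution is known, so that construction is not available. Unknown missingness is also known to obstruct the estimation of averages (Robins and Ritov, 1997). With $k$ categories, Zeng et al. (2024) show that order $k/\log k$ observations are necessary, using priors that are essentially independent across categories. Our problem can be solved with polynomially fewer than $k$ observations, and its null hypothesis ties the cells together. Exponents strictly between $1/2$ and $1$ also occur in conditional independence testing (Canonne et al., 2018). To our knowledge, the sample complexity of interaction testing in large censored designs has not been determined.

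Our first and main contribution answers question (1) for two three-factor hypotheses, under uniform allocation and bounded hazards. For each $j\ge2$ we construct a null prior and an alternative prior that are separated by an interaction of order $\delta^j$. Apart from an event of small probability, they generate exactly the same data until $2j$ subjects fall into a particular configuration of cells. In the cubic design this takes order $a^{2-1/(2j)}$ subjects. The event hazards in the construction have a single jump, and the censoring during the study period can be arbitrarily light.

Our second contribution answers question (2) with a test that needs no rank condition. It applies to the usual hypotheses in any complete layout with uniform allocation and bounded hazards. It matches the lower bound in both the exponent of the sample size and the power of $\delta$. The test replaces a matrix inverse by a polynomial and estimates that polynomial without bias, an idea we take from Robins et al. (2008) and Kong and Valiant (2018). Finally, as a benchmark, we verify in the cubic design that the obstruction disappears when the censoring is known.

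### 1.1 Structure of the Paper

Section 2 sets out the model and the designs. Section 3 states the lower bound. Section 4 presents the test and the resulting detection limits, and Section 5 isolates the role of censoring. All proofs are in Appendix A.

## 2 Framework and Notation

We observe $n$ independent copies $(T_i,\Delta_i,X_i)$ of $(T,\Delta,X)$, where $T=\min\{Z,C\}$, $\Delta=1_{\{Z\le C\}}$, and $X$ is uniform on $k$ cells. Given $X=c$, the event time $Z$ and the censoring time $C$ are independent. Their hazard functions are $\lambda_c$ and $\gamma_c$, and $\gamma_c\equiv0$ means no censoring. The cumulative hazards form the vectors $\boldsymbol\Lambda(t)$ and $\boldsymbol\Gamma(t)$ in $\mathbb R^k$. Throughout, $\delta\in(0,1]$ is a known constant.

**Condition 1.** For every cell $c$ and every $t\in[0,1]$, we have $\lambda_c(t)\le\delta$ and $\gamma_c(t)\le\delta$.

No smoothness is assumed. Vectors carry the normalised inner product $\langle\mathbf x,\mathbf y\rangle=k^{-1}\mathbf x^\intercal\mathbf y$, with norm $\|\cdot\|$. The usual operator and Frobenius norms of a matrix are $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

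Let $\mathbf C$ be a contrast matrix whose null space $\mathcal N$ has dimension $d$. Let $\mathbf P$ be the orthogonal projection onto $\mathcal N$, and put $\boldsymbol\Pi=\mathbf I-\mathbf P$. We test
$$
H_0:\{\mathbf C\boldsymbol\Lambda(t)=\mathbf 0\text{ for all }t\ge0\}\quad\text{vs}\quad H_1(\varepsilon):\Big\{\max_{0\le t\le1}\|\boldsymbol\Pi\boldsymbol\Lambda(t)\|\ge\varepsilon\Big\}.
$$
Tests may be randomised, and they may use observations made after time $1$.

Fix $\alpha\in(0,1/3]$. A test *detects* $\varepsilon$ if both of its error probabilities are at most $\alpha$, uniformly over the models satisfying Condition 1. We write $n^*(\varepsilon)$ for the least sample size at which some test detects $\varepsilon$. We write $\varepsilon^*(n)$ for the infimum of the effect sizes detectable with $n$ subjects.

### 2.1 Factorial Designs with Many Cells

Consider three factors, with cells $(x,y,z)\in[a]\times[a]\times[b]$, so that $k=a^2b$. Let $\mathbf H_a=\mathbf I_a-a^{-1}\mathbf 1\mathbf 1^\intercal$. We study two hypotheses.

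* **Design A: no three-way interaction.** Here $b=a$, $\mathbf C=\mathbf H_a\otimes\mathbf H_a\otimes\mathbf H_a$ and $d=3a^2-3a+1$.
* **Design B: no interaction between the first two factors at any level of the third.** Here $1\le b\le a$, $\mathbf C=\mathbf H_a\otimes\mathbf H_a\otimes\mathbf I_b$ and $d=(2a-1)b$.

In both designs $\boldsymbol\Pi=\mathbf C$ and $ab\le d\le3ab$. The relevant sample sizes are
$$
n_j=a\,b^{1-1/(2j)}\asymp k^{1/(2j)}d^{1-1/j},\qquad j=1,2,\ldots
$$
They start at $n_1=\sqrt k$ and approach $ab$.

The kernel log-rank statistic uses time $t$ only if $\operatorname{Diag}(\mathbf Y(t))\mathbf V$ has rank $d$. Here $\mathbf Y(t)$ counts the subjects at risk in each cell, and the columns of $\mathbf V$ form a basis of $\mathcal N$. This rank is at most $n$, so for $n<d$ the statistic is zero for every kernel.

## 3 A Lower Bound for All Tests

**Theorem 1.** *Consider Design A or B. Let $j\ge1$, $n\le ab/2$ and $\varepsilon_j=(\delta/(200j))^j$. Every test satisfies*
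$$
\sup_{H_0}\mathbb P(\text{reject})+\sup_{H_1(\varepsilon_j)}\mathbb P(\text{accept})\ \ge\ 1-\frac12\Big(\frac n{n_j}\Big)^{2j}-5\Big(\frac n{ab}\Big)^3-\frac Ka ,
$$
*where the suprema run over models satisfying Condition 1 and $K$ is an absolute constant. In particular, there is an absolute constant $a_0$ such that $n^*(\varepsilon_j)>n_j/4$ for all $a\ge a_0$.*

For $j\ge2$, the models in the proof describe a delayed effect. All event hazards equal $\delta/2$ up to time $1/2$, and afterwards each is a constant in $[\delta/4,3\delta/4]$. In each cell, the probability of being censored by time $1$ is at most $\delta$.

To see where $n_j$ comes from, regard a subject in cell $(x,y,z)$ as an edge joining the row $(x,z)$ to the column $(y,z)$. We attach $j-1$ hidden signs to each row and each column. Early censoring couples these signs so that the $i$-th sign of a vertex can be seen only through a path of length at least $i$. The two priors differ only in the joint law of subjects who share a cell, and this difference involves the last sign at both ends of the edge. To notice it, one needs a double edge with a path of length $j-1$ at each end, or a rarer configuration with a further cycle. The expected number of configurations of the first kind is of order $(n/n_j)^{2j}$.

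## 4 A Test without the Full-Rank Condition

The upper bound holds for general designs.

**Condition 2.** All diagonal entries of $\mathbf P$ equal $d/k$, and the absolute values in each row of $\mathbf P$ sum to at most $B_0$.

Consider a complete layout with $p$ factors and a hypothesis stating that some collection of main effects and interactions vanishes. Then $\mathbf P$ is a sum of distinct Kronecker products of centring and averaging matrices. Hence Condition 2 holds with $B_0=3^p$.

To *form $\ell$ batches*, put $m=n/(2\ell)$, draw $\ell$ independent Poisson$(m)$ numbers, and take consecutive blocks of subjects of these sizes. If the sample is exhausted, the test accepts. For a time window $(t,t+h]$, each batch gives the estimates
$$
\widehat w_c=\frac km\#\{i:X_i=c,\ T_i>t\},\qquad \widehat q_c=\frac k{mh}\#\{i:X_i=c,\ t<T_i\le t+h,\ \Delta_i=1\}.
$$

---

**Algorithm 1: Testing Procedure of Order $j$**

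---

1. Given $\varepsilon>0$, put $\kappa=e^{-2\delta}$ and $J=\lceil36/(\kappa\varepsilon)\rceil$. Divide $(0,1]$ into $J$ windows of length $h=1/J$.
2. Form $2j$ batches.
3. For each window, compute $\widehat{\mathbf q}$ from the first batch. Compute copies $\widehat{\mathbf W}_1,\ldots,\widehat{\mathbf W}_{j-1}$ of $\operatorname{Diag}(\widehat{\mathbf w})$ from the next $j-1$ batches, and set
$$\widehat{\mathbf R}=\boldsymbol\Pi(\mathbf I-\widehat{\mathbf W}_{j-1}\mathbf P)\cdots(\mathbf I-\widehat{\mathbf W}_1\mathbf P)\,\widehat{\mathbf q}.$$
4. Compute $\widehat{\mathbf R}'$ in the same way from the other $j$ batches.
5. Reject if $\langle\widehat{\mathbf R},\widehat{\mathbf R}'\rangle>(\kappa\varepsilon)^2/4$ for some window.

---

**Theorem 2.** *Assume Conditions 1 and 2. Let $j\ge1$ and $\varepsilon\ge4\delta e^{2\delta}(1-e^{-2\delta})^j$. There is a constant $K$, depending only on $j,\varepsilon,\alpha$ and $B_0$, such that Algorithm 1 detects $\varepsilon$ whenever*
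$$
n\ge K\max\{k^{1/2},\ k^{1/(2j)}d^{1-1/j}\}.
$$

Together, the two theorems give the detection limits.

**Corollary 1.** *Fix $\delta\in(0,1]$, consider Design A or B under Condition 1, and let $a\to\infty$.*

1. *If $j\ge2$, $n/n_{j-1}\to\infty$ and $n/n_j\to0$, then eventually*
$$(200j)^{-j}\,\delta^j\le\varepsilon^*(n)\le15\cdot2^j\,\delta^j.$$
2. *If $j\ge1$ and $\varepsilon$ is fixed with $15(2\delta)^{j+1}\le\varepsilon\le(\delta/(200j))^j$, then $n^*(\varepsilon)\asymp n_j$. This range of $\varepsilon$ is nonempty when $\delta\le(400j)^{-j}/30$.*
3. *In Design A, $\varepsilon^*(n)\to0$ if and only if $\liminf\log n/\log d\ge1$.*

Thus each of $a^{3/2},a^{7/4},a^{11/6},a^{15/8},\ldots$ is the exact order of the sample complexity in Design A for suitable $\delta$ and $\varepsilon$. For any one effect size, the requirement $n\ge d$ can be relaxed by a power of $a$. No fixed power can be saved for all effect sizes.

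## 5 The Role of Censoring

Deaths also make the risk sets unbalanced, even when nobody is censored. The next result shows that deaths alone do not cause the obstruction.

**Theorem 3.** *Consider Design A under Condition 1, restricted to models in which $\boldsymbol\Pi\boldsymbol\Gamma(t)$, $t\in[0,1]$, equals a known function. For every $\varepsilon>0$ there is a constant $K(\varepsilon,\alpha)$ such that some test detects $\varepsilon$ whenever $n\ge K(\varepsilon,\alpha)\,a^{3/2}$.*

The assumption covers known censoring. It also covers unknown censoring that is common to all cells or, more generally, whose hazard is a sum of two-factor terms, since then $\boldsymbol\Pi\boldsymbol\Gamma=\mathbf 0$. The case $j=1$ of the proof of Theorem 1 shows that the order $a^{3/2}$ is necessary for $\varepsilon\le\delta/8$, even without censoring.

## 6 Conclusion

Allowing every cell its own unknown censoring distribution has a polynomial cost in large three-factor designs, however light the censoring is. The full-rank condition can be removed. In Design A, however, the sample size it demands is necessary up to a factor $d^{o(1)}$ if arbitrarily small fixed effects are to be detected.

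The constants in Corollary 1 differ by a factor $j^{O(j)}$, so we have not determined the exponent for every pair $(\delta,\varepsilon)$. Algorithm 1 establishes attainability and has not been tuned for small samples. We leave open whether Theorem 2 is sharp for the highest interaction among four or more factors.

## Appendix A: Deferred Proofs

The letter $K$ denotes constants that may change from line to line.

### A.1 Preliminary Results

The total size of the batches is Poisson$(n/2)$, so by Chebyshev's inequality it exceeds $n$ with probability at most $2/n$. At this cost in the error probabilities, we may assume that the supply of subjects is unlimited. The batches are then independent. Within a batch, the numbers of subjects in different cells with $(T,\Delta)\in E$ are independent Poisson variables with means $(m/k)\,\mathbb P((T,\Delta)\in E\mid X=c)$.

**Proposition 1.** *Let $\widehat{\mathbf R},\widehat{\mathbf R}'$ be independent random vectors in $\mathbb R^k$, each with mean $\mathbf R$ and covariance $\boldsymbol\Sigma$. Put $v=\|\boldsymbol\Sigma\|_F/k$. Then $\langle\widehat{\mathbf R},\widehat{\mathbf R}'\rangle$ has mean $\|\mathbf R\|^2$ and variance at most $v^2+2v\|\mathbf R\|^2$.*

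*Proof.* The mean follows from independence. The variance equals $k^{-2}(\|\boldsymbol\Sigma\|_F^2+2\mathbf R^\intercal\boldsymbol\Sigma\mathbf R)$, and $\mathbf R^\intercal\boldsymbol\Sigma\mathbf R\le k\|\boldsymbol\Sigma\|_F\|\mathbf R\|^2$. ∎

### A.2 Proofs of Section 3

#### A.2.1 The two priors

Let $j\ge2$, and put $L=j-1$, $\rho=\delta/(100L)$ and $\sigma=\delta/12$. A *type* is a vector $u\in\{-1,1\}^L$, with the convention $u_i=0$ for $i\notin[L]$. Define
$$
\pi(u,v)=4^{-L}\prod_{i=1}^L(1+\rho v_iu_{i-1})(1+\rho v_iu_{i+1}),\qquad \pi(u)=2^{-L}\prod_{i=1}^L(1+\rho^2u_{i-1}u_{i+1}).
$$
The first function is symmetric in $(u,v)$, and summing it over $v$ gives the second. Summing successively over $u_L,u_{L-1},\ldots$ shows that both are probability mass functions.

The law $\pi(u,v)$ consists of two independent Ising chains, $(u_1,v_2,u_3,\ldots)$ and $(v_1,u_2,v_3,\ldots)$. The use of a nearest-neighbour coupling to release one coordinate per step is familiar from lower bounds for gradient methods (Nesterov, 2004).

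Under $\pi(u,v)$ the $v_i$ are conditionally independent given $u$, with
$$
\mathbb E_\pi(v_i\mid u)=\rho_i(u_{i-1}+u_{i+1}),\tag{1}
$$
where $\rho_i=\rho/(1+\rho^2)$ for $1<i<L$ and $\rho_i=\rho$ otherwise. The function $\xi(u)=u_L-\rho^2u_{L-2}$ has the sign of $u_L$ and satisfies
$$
\mathbb E_\pi(\xi(u)\mid u_1,\ldots,u_{L-1})=0.\tag{2}
$$

Set $\tau_{L+1}=0$ and $\tau_i=\rho_{i-1}/(1-\rho_{i+1}\tau_{i+1})$ for $i=L,\ldots,2$. By downward induction, $\rho/2\le\tau_i\le2\rho$ for $2\le i\le L$. Put $\beta_1=1/5$ and $\beta_i=-\tau_i\beta_{i-1}$ for $2\le i\le L+1$. Then $\beta_{L+1}=0$ and
$$
\rho_{i-1}\beta_{i-1}+\beta_i+\rho_{i+1}\beta_{i+1}=0\quad(2\le i\le L),\qquad|\beta_L|\ge\tfrac15(\rho/2)^{L-1}.\tag{3}
$$
Define
$$
r(u,v)=\frac{\pi(u,v)}{\pi(u)\pi(v)},\qquad g(u,v)=\sum_{i=1}^L\beta_i(u_i+v_i).
$$

We now describe prior $\vartheta\in\{0,1\}$. Give all rows $(x,z)$ and columns $(y,z)$ **independent** types with law $\pi(\cdot)$. Give each cell two further independent uniform signs $\zeta,\zeta'$. For a cell whose row and column have types $u$ and $v$, put
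$$
s=\vartheta\,\xi(u)\xi(v),\qquad w=r(u,v)+\sigma\sqrt{1+s/2}\;\zeta,\qquad f=g(u,v)+\sigma\beta_L(e_1+e_2\zeta'),
$$
where
$$
e_1=-\frac{s\,(u_L+v_L)\,\zeta}{2w\sqrt{1+s/2}},\qquad e_2=\frac{\sqrt{|s|-s^2/2}}{w\sqrt{1+s/2}}.
$$
With $w_+=1+\delta/6$, the survival model of the cell is as follows.

* For $t\le1/2$, the event hazard is $\delta/2$ and $\mathbb P(C>t)=G(t):=1-2t(1-w/w_+)$.
* For $t>1/2$, the event hazard is $\delta(1+f)/2$ and the censoring hazard is $\delta(1-f)/2$.

Finally, let $\mathcal G$ be the bipartite multigraph on the rows and columns that has one edge for each subject, as in Section 3. We call $\mathcal G$ *good* if each connected component is of one of two kinds:

* (a) it has no multiple edges;
* (b) it consists of two disjoint rooted trees whose roots are joined by exactly two edges, and at least one of the trees has height less than $L$.

#### A.2.2 Proof of Theorem 1

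We need four intermediate results.

**Lemma 1.** *Both priors are supported on models satisfying Condition 1. Prior $0$ is supported on $H_0$. Prior $1$ gives $H_1(\varepsilon_j)$ probability at least $1-K/a$, for an absolute constant $K$.*

Let $\mathcal F_\ell$ be the set of functions of a type that depend only on its first $\ell$ coordinates.

**Lemma 2.** *If $\psi\in\mathcal F_\ell$ with $0\le\ell<L$, then $\mathbb E_\pi(\psi(v)\mid u)$ and $\mathbb E_\pi(g(u,v)\psi(v)\mid u)$ belong to $\mathcal F_{\ell+1}$.*

**Lemma 3.** *Given any $X_1,\ldots,X_n$ for which $\mathcal G$ is good, the data have the same law under the two priors.*

**Lemma 4.** *If $\theta=n/(ab)\le1/2$, then $\mathbb P(\mathcal G\text{ is not good})\le\frac12b\theta^{2j}+5\theta^3$.*

**Proof of Theorem 1.** Let $j\ge2$. The labels $X_i$ have the same law under both priors. By Lemmas 3 and 4, the total variation distance between the two laws of the data is at most $\frac12b\theta^{2j}+5\theta^3$. The sum of the two prior-averaged error probabilities is at least one minus this distance. Since $b\theta^{2j}=(n/n_j)^{2j}$, Lemma 1 gives the stated bound.

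For $j=1$ we use no censoring. Under the null, every cell has survival function $\frac12(e^{-\delta t/4}+e^{-3\delta t/4})$, whose hazard lies in $[\delta/4,3\delta/4]$. Under the alternative, $\lambda_c\equiv\delta/2+\delta\zeta'_c/4$ with independent uniform signs $\zeta'_c$. The two laws agree unless two subjects share a cell, which has probability at most $n^2/(2k)=\frac12(n/n_1)^2$. Moreover, $\mathbb E\|\mathbf P\boldsymbol\zeta'\|^2=d/k\le3/a$. Hence $\|\boldsymbol\Pi\boldsymbol\Lambda(1)\|\ge\frac\delta4(1-\|\mathbf P\boldsymbol\zeta'\|)\ge\delta/8$ with probability at least $1-12/a$.

If $n\le n_j/4$, then $n\le ab/4$, and the bound is at least $7/8-K/a$. This exceeds $2/3\ge2\alpha$ for $a\ge a_0$. ∎

We now prove the lemmas.

**Proof of Lemma 1.** The product formulas give $|\log r|\le3L\rho$, so $|r-1|\le\delta/20$. Under prior $0$ we have $s=e_1=e_2=0$. Under prior $1$ we have $0.9\le|s|\le1.1$. In both cases
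$$|w-1|\le\delta/20+\sqrt{1.55}\,\delta/12\le\delta/6 .$$
Under prior $1$ it follows that $|e_1|\le2$ and $1/3\le e_2\le2$. Also $|g|\le\frac25(1-2\rho)^{-1}\le0.41$, so $|f|\le0.41+4/60<1/2$.

Since $0\le1-w/w_+\le\delta/3$, the function $G$ is nonincreasing and at least $2/3$ on $[0,1/2]$. Its hazard $2(1-w/w_+)/G$ is at most $\delta$. This proves Condition 1.

In vector notation, $\boldsymbol\Lambda(t)=\frac\delta2t\,\mathbf 1+\frac\delta2(t-\frac12)_+\mathbf f$. The vector $\mathbf g$ is a function of $(x,z)$ plus a function of $(y,z)$, so $\mathbf g\in\mathcal N$ in both designs. Under prior $0$ we have $\mathbf f=\mathbf g$, and $H_0$ holds.

Under prior $1$, condition on everything except $\boldsymbol\zeta'$, and write $\circ$ for the entrywise product. Since $\|\boldsymbol\zeta'\|=1$,
$$
\|\boldsymbol\Pi(\mathbf e_1+\mathbf e_2\circ\boldsymbol\zeta')\|\ge\langle\boldsymbol\Pi(\mathbf e_1+\mathbf e_2\circ\boldsymbol\zeta'),\boldsymbol\zeta'\rangle\ge\tfrac13-|\langle\boldsymbol\Pi\mathbf e_1,\boldsymbol\zeta'\rangle|-2\|\mathbf P\boldsymbol\zeta'\|.
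$$
The two subtracted terms have second moments at most $4/k$ and $4d/k\le12/a$. The right-hand side is therefore at least $1/6$ with probability at least $1-K/a$. On that event, (3) gives
$$
\|\boldsymbol\Pi\boldsymbol\Lambda(1)\|\ge\frac{\delta\sigma|\beta_L|}{24}\ge\frac{\delta^2}{1440}\Big(\frac\delta{200L}\Big)^{L-1}\ge\varepsilon_j.\qquad∎
$$

**Proof of Lemma 2.** The conditional law of $(v_1,\ldots,v_\ell)$ given $u$ depends only on $u_1,\ldots,u_{\ell+1}$. This proves the first claim. By (1) and (3), $\mathbb E_\pi(g\mid u)=(\beta_1+\rho_2\beta_2)u_1$. The $v_i$ with $i>\ell$ are conditionally independent of $\psi(v)$, so
$$
\mathbb E_\pi(g\psi\mid u)=(\beta_1+\rho_2\beta_2)\,u_1\,\mathbb E_\pi(\psi\mid u)+\sum_{i\le\ell}\beta_i\operatorname{Cov}_\pi(v_i,\psi\mid u).
$$
Every term belongs to $\mathcal F_{\ell+1}$. ∎

**Proof of Lemma 3.** *Step 1: one observation.* Put $q=wf$. In a given cell, the density of $o=(T,\Delta)$ is as follows.

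| | $\Delta=1$ | $\Delta=0$ |
|---|---|---|
| $t\le1/2$ | $\frac\delta2G(t)e^{-\delta t/2}$ | $2(1-w/w_+)e^{-\delta t/2}$ |
| $t>1/2$ | $\frac\delta{2w_+}(w+q)e^{\delta/4-\delta t}$ | $\frac\delta{2w_+}(w-q)e^{\delta/4-\delta t}$ |

It has the form $p(o)=p_0(o)+wp_1(o)+qp_2(o)$ with fixed functions $p_0,p_1,p_2$. Under either prior, its average over $\zeta,\zeta'$ is
$$
\bar p(o;u,v)=p_0(o)+r(u,v)\{p_1(o)+g(u,v)p_2(o)\}.\tag{4}
$$
Different components of $\mathcal G$ involve disjoint sets of types and signs, so their data are independent. The density of a component of kind (a) is the average, over the types, of a product of factors (4). It is thus the same under both priors.

*Step 2: two observations in one cell.* Put $\eta=\beta_L(u_L+v_L)$ and $g_0=g-\eta$. The function $g_0$ involves neither $u_L$ nor $v_L$. Substituting the definitions gives
$$
q-g_0w=\eta r+\frac{\sigma}{\sqrt{1+s/2}}\Big(\eta\zeta+\beta_L\sqrt{|s|-s^2/2}\;\zeta'\Big).
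$$
We claim that, given the types, the covariance matrix of $(w,\,q-g_0w)$ is
$$
\sigma^2\begin{pmatrix}1&\eta\\ \eta&\eta^2\end{pmatrix}+\sigma^2s\begin{pmatrix}1/2&0\\0&-\beta_L^2\end{pmatrix}.\tag{5}
$$
Only the lower right entry needs checking, and it amounts to
$$\eta^2+\beta_L^2(|s|-s^2/2)=(1+s/2)(\eta^2-s\beta_L^2).$$
This is trivial for $s=0$. If $s<0$, then $u_L\ne v_L$ and $\eta=0$, and both sides equal $-\beta_L^2(s+s^2/2)$. If $s>0$, then $\eta^2=4\beta_L^2$, and both sides equal $\beta_L^2(4+s-s^2/2)$.

Write $p=p_0+(p_1+g_0p_2)w+p_2(q-g_0w)$. By (4) and (5), the conditional means of $p(o)p(o')$ under priors $1$ and $0$ differ by $\xi(u)\xi(v)D(u,v)$, where
$$
D=\sigma^2\Big\{\tfrac12\big(p_1(o)+g_0p_2(o)\big)\big(p_1(o')+g_0p_2(o')\big)-\beta_L^2\,p_2(o)p_2(o')\Big\}.
$$
The function $D$ involves neither $u_L$ nor $v_L$.

*Step 3: the attached trees.* Fix the observations on a rooted tree of height $\ell<L$. We claim that their density, conditional on the type of the root, belongs to $\mathcal F_\ell$. For $\ell=0$ it equals $1$. Otherwise it is a product with one factor for each child of the root. If $\psi$ is the corresponding density for the child's subtree, that factor is
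$$
\sum_v\pi(v)\bar p(o;u,v)\psi(v)=p_0(o)\,\mathbb E_\pi\psi+p_1(o)\,\mathbb E_\pi(\psi\mid u)+p_2(o)\,\mathbb E_\pi(g\psi\mid u).
$$
By induction $\psi\in\mathcal F_{\ell-1}$, so the factor lies in $\mathcal F_\ell$ by Lemma 2. Since $\pi$ and $g$ are symmetric, this applies whether the root is a row or a column.

Now take a component of kind (b), and let $\phi(u)$ and $\psi(v)$ be the conditional densities of its two trees. Its densities under the two priors differ by
$$
\sum_{u,v}\pi(u)\pi(v)\,\xi(u)\xi(v)\,D(u,v)\,\phi(u)\psi(v).
$$
One of the trees, say the first, has height less than $L$. Then neither $\phi$ nor $D$ involves $u_L$, and the sum vanishes by (2). ∎

**Proof of Lemma 4.** A component of neither kind contains two parallel edges. After deleting them, one of the following occurs.

1. Their endpoints are still joined by a path of some length $\ell\ge1$.
2. The component of one endpoint contains a cycle, possibly of length two. Then, for some $\ell$, a path of length $\ell-1$ starts at that endpoint and is followed by a further edge returning to the path.
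3. The endpoints lie in disjoint trees, and each starts a path of length $L$.

The expected number of pairs of subjects sharing a cell is at most $n^2/(2k)=b\theta^2/2$. Given such a pair and its cell, the other labels are independent and uniform. In each case the edges used correspond to distinct subjects.

A step along a path has at most $a$ choices of vertex and $n$ choices of subject, and each choice succeeds with probability $1/k$. It therefore contributes a factor at most $an/k=\theta$ to a union bound. The last step has only one choice of vertex in case 1, and at most $\ell$ choices in case 2. Hence
$$
\mathbb P(\mathcal G\text{ is not good})\le\frac{b\theta^2}2\Big(\theta^{2L}+\frac1a\sum_{\ell\ge1}(1+2\ell)\theta^\ell\Big).
$$
The sum is at most $10\theta$ for $\theta\le1/2$. The result follows from $b\le a$ and $2L+2=2j$. ∎

### A.3 Proofs of Section 4

Fix a window $(t,t+h]$. Let $\mathbf w$ and $\mathbf q$ be the means of $\widehat{\mathbf w}$ and $\widehat{\mathbf q}$, and put $\mathbf W=\operatorname{Diag}(\mathbf w)$ and $\mathbf f=\mathbf W^{-1}\mathbf q$. Then $w_c=\mathbb P(T>t\mid X=c)\in[\kappa,1]$ and
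$$
f_c=\frac1h\int_t^{t+h}\mathbb P(T>t'\mid T>t,X=c)\,\lambda_c(t')\,dt'.
$$
Writing $\bar{\boldsymbol\lambda}=(\boldsymbol\Lambda(t+h)-\boldsymbol\Lambda(t))/h$, Condition 1 gives
$$
0\le f_c\le\delta,\qquad\|\mathbf f-\bar{\boldsymbol\lambda}\|\le2h.\tag{6}
$$
Since the batches are independent, $\widehat{\mathbf R}$ has mean $\mathbf R=\boldsymbol\Pi(\mathbf I-\mathbf W\mathbf P)^{j-1}\mathbf W\mathbf f$. Let $\boldsymbol\Sigma$ be its covariance matrix.

**Lemma 5.** *We have $\kappa\|\boldsymbol\Pi\mathbf f\|-\delta(1-\kappa)^j\le\|\mathbf R\|\le\|\boldsymbol\Pi\mathbf f\|+\delta(1-\kappa)^j$.*

**Lemma 6.** *We have $\|\boldsymbol\Sigma\|_F/k\le K(\sqrt k/m)(1+d/m)^{j-1}$, where $K$ depends only on $j$, $h$ and $B_0$.*

**Proof of Theorem 2.** By assumption $\delta(1-\kappa)^j\le\kappa\varepsilon/4$, and by construction $3h\le\kappa\varepsilon/12$. Under $H_0$ we have $\boldsymbol\Pi\bar{\boldsymbol\lambda}=\mathbf 0$. By (6) and Lemma 5, $\|\mathbf R\|\le\kappa\varepsilon/3$ in every window.

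Under $H_1(\varepsilon)$, some grid point $t\le1$ has $\|\boldsymbol\Pi\boldsymbol\Lambda(t)\|\ge\varepsilon-h$. By the triangle inequality, some window has $\|\boldsymbol\Pi\bar{\boldsymbol\lambda}\|\ge\varepsilon-h$. In that window $\|\boldsymbol\Pi\mathbf f\|\ge\varepsilon-3h\ge11\varepsilon/12$, and so $\|\mathbf R\|\ge2\kappa\varepsilon/3$.

The decision is therefore correct if $\langle\widehat{\mathbf R},\widehat{\mathbf R}'\rangle$ is within $(\kappa\varepsilon)^2/8$ of $\|\mathbf R\|^2$ in all $J$ windows. Since $m=n/(4j)$, Lemma 6 gives
$$
\frac{\|\boldsymbol\Sigma\|_F}k\le K\Big(\frac{\sqrt k}n+\frac{\sqrt k\,d^{\,j-1}}{n^j}\Big).
$$
Both this bound and $2/n$ become arbitrarily small when the constant in the theorem is large. As $\|\mathbf R\|\le2$ and $\kappa\ge e^{-2}$, the theorem follows from Proposition 1, Chebyshev's inequality and a union bound over the windows. ∎

**Proof of Lemma 5.** Write $\mathbf R=\boldsymbol\Pi\mathbf M\mathbf f$, where
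$$
\mathbf M=\mathbf W(\mathbf I-\mathbf P\mathbf W)^{j-1}=\mathbf W^{1/2}(\mathbf I-\mathbf W^{1/2}\mathbf P\mathbf W^{1/2})^{j-1}\mathbf W^{1/2}.
$$
The middle factor in the last expression is symmetric with eigenvalues in $[0,1]$, and it is the identity on $(\mathbf W^{1/2}\mathcal N)^\perp$. For $\mathbf x\perp\mathcal N$ we obtain
$$\langle\mathbf M\mathbf x,\mathbf x\rangle\ge\min_{\mathbf y\in\mathcal N}\|\mathbf W^{1/2}(\mathbf x-\mathbf y)\|^2\ge\kappa\|\mathbf x\|^2 .$$
Hence $\kappa\|\mathbf x\|\le\|\boldsymbol\Pi\mathbf M\mathbf x\|\le\|\mathbf x\|$.

For $\mathbf y\in\mathcal N$ we have $(\mathbf I-\mathbf P\mathbf W)\mathbf y=\mathbf P(\mathbf I-\mathbf W)\mathbf y\in\mathcal N$ and $\boldsymbol\Pi\mathbf W\mathbf y=-\boldsymbol\Pi(\mathbf I-\mathbf W)\mathbf y$. Since $\|\mathbf I-\mathbf W\|_{op}\le1-\kappa$, it follows that $\|\boldsymbol\Pi\mathbf M\mathbf y\|\le(1-\kappa)^j\|\mathbf y\|$. Apply these bounds to $\mathbf x=\boldsymbol\Pi\mathbf f$ and $\mathbf y=\mathbf P\mathbf f$. ∎

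**Proof of Lemma 6.** Put $\widehat{\mathbf r}_0=\widehat{\mathbf q}$ and $\widehat{\mathbf r}_i=(\mathbf I-\widehat{\mathbf W}_i\mathbf P)\widehat{\mathbf r}_{i-1}$, with covariance matrices $\boldsymbol\Sigma_i$. The matrix $\boldsymbol\Sigma_0$ is diagonal with entries at most $k/(mh^2)$. Conditioning on $\widehat{\mathbf r}_{i-1}$ gives
$$
\boldsymbol\Sigma_i=(\mathbf I-\mathbf W\mathbf P)\boldsymbol\Sigma_{i-1}(\mathbf I-\mathbf W\mathbf P)^\intercal+\operatorname{Diag}\Big(\operatorname{Var}(\widehat w_c)\,\mathbb E\big[(\mathbf P\widehat{\mathbf r}_{i-1})_c^2\big]\Big).
$$
Here $\operatorname{Var}(\widehat w_c)\le k/m$. By Condition 2, the mean of $(\mathbf P\widehat{\mathbf r}_{i-1})_c$ is at most $(1+B_0)^i$ in absolute value, and its variance is at most $(d/k)\|\boldsymbol\Sigma_{i-1}\|_{op}$. Thus
$$
\|\boldsymbol\Sigma_i\|_{op}\le(4+d/m)\|\boldsymbol\Sigma_{i-1}\|_{op}+(1+B_0)^{2i}\,k/m.
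$$
Induction gives $\|\boldsymbol\Sigma_{j-1}\|_{op}\le K(k/m)(1+d/m)^{j-1}$. Finally, $\boldsymbol\Sigma=\boldsymbol\Pi\boldsymbol\Sigma_{j-1}\boldsymbol\Pi$, so $\|\boldsymbol\Sigma\|_F\le\sqrt k\,\|\boldsymbol\Sigma_{j-1}\|_{op}$. ∎

**Proof of Corollary 1.** In both designs the maximum in Theorem 2 is at most $3n_j$, and $4\delta e^{2\delta}(1-e^{-2\delta})^j\le15(2\delta)^{j+1}$. Part 1 combines Theorem 1 at order $j$ with Theorem 2 at order $j-1$. Part 2 uses both theorems at order $j$.

For part 3, suppose first that $\liminf\log n/\log d<1$. Then for some $j$ we have $n\le n_j/4$ along a subsequence, on which $\varepsilon^*(n)\ge\varepsilon_j$. Otherwise $n/n_j\to\infty$ for every $j$. Then $\limsup\varepsilon^*(n)\le4\delta e^{2\delta}(1-e^{-2\delta})^j$ for every $j$, and this bound tends to zero as $j\to\infty$. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 3.** The map $t\mapsto\boldsymbol\Pi\boldsymbol\Lambda(t)$ is $1$-Lipschitz on $[0,1]$. By a union bound over a grid of mesh at most $\varepsilon/2$, it suffices to fix $t$ and test $\boldsymbol\Pi\boldsymbol\Lambda(t)=\mathbf 0$ against $\|\boldsymbol\Pi\boldsymbol\Lambda(t)\|\ge\varepsilon/2$. Form nine batches and write $m=\omega a^{3/2}$ with $\omega\ge1$. We show that the errors tend to zero as $\omega\to\infty$, uniformly in $a$ and in the model. In this proof the constants $K$ are absolute.

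Define
$$S_c=e^{(\boldsymbol\Pi\boldsymbol\Gamma(t))_c}\,\mathbb P(T>t\mid X=c)=\exp\{-(\boldsymbol\Lambda(t)+\mathbf P\boldsymbol\Gamma(t))_c\}.$$
The matrix $\mathbf P$ is a signed sum of seven averaging operators, so $|\log S_c|\le8$. Also $\boldsymbol\Pi\log\mathbf S=-\boldsymbol\Pi\boldsymbol\Lambda(t)$. The null hypothesis thus becomes that of Bartlett (1935):
$$
S_{xyz}=A_1(x,y)A_2(y,z)A_3(z,x).\tag{7}
$$
Grouping the seven averages shows that the entries of the $A_i$ can be taken in $[e^{-24},e^{24}]$.

Let $S_1(x,y)$, $S_2(y,z)$ and $S_3(z,x)$ be the *margins* of $\mathbf S$, obtained by averaging over the missing index. A product of the form (7) has margins $A_i\circ M_i$, where $M_1=(A_2A_3)^\intercal/a$ and $M_2,M_3$ are defined cyclically. For $a\times a$ matrices, write $\|E\|=\|E\|_F/a$, with the corresponding inner product, and $|E|_*=\|E\|_{op}/a$. Quotients and logarithms are taken entrywise.

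Each batch gives the unbiased estimate $\widehat S_c=e^{(\boldsymbol\Pi\boldsymbol\Gamma(t))_c}\widehat w_c$, with variance at most $Ka^3/m$. Put $\nu=a^2/m=\sqrt a/\omega$. Each margin $\widehat S_i$ has independent entries, with variances at most $K\nu$ and fourth central moments at most $K(\nu^2+\nu^3)$.

*Step 1: a preliminary fit.* Use the first batch, and put $E_i=\widehat S_i-S_i$. Expanding the trace gives
$$
\mathbb E|E_i|_*^4\le a^{-4}\,\mathbb E\operatorname{tr}\big[(E_iE_i^\intercal)^2\big]\le Ka^{-4}(a^3\nu^2+a^2\nu^3)\le K\omega^{-2}.
$$
Choose matrices $A'_i$ with entries in $[e^{-24},e^{24}]$ that minimise $\max_i|A'_i\circ M'_i-\widehat S_i|_*$. Put $A''_i=S_i/M'_i$, and let $\mathbf S''$ be the product (7) formed from the $A''_i$. Here $M'_i$ and $M''_i$ are formed from $A'$ and $A''$ as $M_i$ is from $A$. The entries of all these arrays lie in $[1/K,K]$.

Since $\boldsymbol\Pi\log\mathbf S''=\mathbf 0$, under the alternative we have
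$$
\|\mathbf S-\mathbf S''\|\ge K^{-1}\|\log\mathbf S-\log\mathbf S''\|\ge K^{-1}\|\boldsymbol\Pi\boldsymbol\Lambda(t)\|\ge c_0\varepsilon\tag{8}
$$
for an absolute constant $c_0>0$.

*Step 2: under the null, $\|\mathbf S-\mathbf S''\|\to0$ in probability.* Put $F_i=S_i-A'_i\circ M'_i$. The true $A_i$ are candidates in the minimisation, so $|F_i|_*\le2\max_l|E_l|_*\to0$ in probability.

For any matrix $F$, the product $F\circ M'_i$ is an average of matrices $D_1FD_2$, where $D_1,D_2$ are diagonal with bounded entries. Hence $|F\circ M'_i|_*\le K|F|_*$. Given $\chi>0$, approximate $x\mapsto1/x$ within $\chi$ on $[e^{-48},e^{48}]$ by a polynomial. Applying the last inequality to each monomial, and $|\cdot|_*\le\|\cdot\|$ to the remainder, gives
$$
|A''_i-A'_i|_*=|F_i/M'_i|_*\le K_\chi|F_i|_*+K\chi ,
$$
where $K_\chi$ depends only on $\chi$. Thus $|A''_i-A'_i|_*\to0$ in probability.

Both $\|EF/a\|$ and $\|FE/a\|$ are at most $|E|_*\|F\|$, so $\|M''_i-M'_i\|\to0$. The margins of $\mathbf S''$ satisfy $S''_i-S_i=A''_i\circ(M''_i-M'_i)$. Therefore
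$$
\|\mathbf S''-\mathbf S\|^2\le K\langle\mathbf S''-\mathbf S,\log\mathbf S''-\log\mathbf S\rangle=K\sum_{i=1}^3\langle S''_i-S_i,\log(A''_i/A_i)\rangle\to0
$$
in probability, uniformly in $a$ and in the null model.

*Step 3: estimating the distance.* Condition on the first batch. Using a different new batch for each of the four estimates, put
$$
\widehat R_{xyz}=\widehat S_{xyz}-\frac{\widehat S_1(x,y)\,\widehat S_2(y,z)\,\widehat S_3(z,x)}{M'_1(x,y)\,M'_2(y,z)\,M'_3(z,x)}.
$$
This vector has mean $\mathbf S-\mathbf S''$. The diagonal entries of its covariance matrix $\boldsymbol\Sigma$ are at most $K(a^3/m+\nu+\nu^3)\le Ka^{3/2}/\omega$. For the at most $3a^4$ ordered pairs of cells that agree in exactly two coordinates, the covariance lies in $[0,K\nu]$. All other entries vanish. Hence $\|\boldsymbol\Sigma\|_F/k\le K/\omega$.

Form an independent copy $\widehat{\mathbf R}'$ from the last four batches, and reject if $\langle\widehat{\mathbf R},\widehat{\mathbf R}'\rangle>(c_0\varepsilon)^2/2$. By Proposition 1, Step 2 and (8), both error probabilities tend to zero uniformly as $\omega\to\infty$. ∎
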